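\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{A}{Assumption}
\title{Stable Training of Deep Feedforward Networks:\\ An Exact Step-Size Threshold at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the stability of stochastic gradient descent (SGD) on feedforward networks with $L\ge2$ layers. Ramaswamy, Bhatnagar and Saxena state that squashing activations and a clipped output layer keep all weights bounded. We give counterexamples and prove two replacements, each valid at every depth. The first concerns unmodified SGD with step sizes $c(n+1)^{-\alpha}$. If $1-1/(2L)\le\alpha\le1$ and $c$ is small, then with high probability the risk converges, the step-weighted squared gradients are summable, and the weights grow more slowly than the square root of the sum of the steps. Both the exponent $1-1/(2L)$ and the square root are optimal. On a smaller range of $\alpha$ the conclusions hold almost surely, with time-uniform bounds on all moments of the risk and of the rescaled weights. For analytic activations, the iterates either converge to a critical point or escape to infinity while the risk tends to an asymptotic critical value. This extends to SGD a dichotomy known for gradient flow. The second replacement shows that any positive weight decay confines all layers to a deterministic ball, for every data sequence. It covers regression, classification and Deep Q-Learning and, for small steps, unbounded activations such as ReLU and GELU.
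\end{abstract}

MSC: Primary 62L20; secondary 68T07, 90C26.

\section{Introduction}\label{sec:intro}

The convergence theory of neural network training has been shaped by three developments. The first is stochastic approximation, which compares a noisy iteration with a differential equation. The second is the \L ojasiewicz inequality, which yields convergence of the weights to a single point \cite{tadic,dk}. The third is tame geometry, which brings nonsmooth activations within reach \cite{davis}. Applied to deep networks, these theories usually assume \emph{stability}: the weights are supposed to remain bounded.

Ramaswamy, Bhatnagar and Saxena \cite{rbs} proposed to deduce stability from the architecture. They work with one hidden layer of squashing activations and Robbins--Monro step sizes, and they clip only the gradient of the output layer. Their Theorem~1 states that the weights are almost surely bounded. It also gives moment bounds, which are uniform in time for the output layer and time dependent for the hidden layer.

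The boundedness statement is false (Proposition~\ref{prop:false}). Its proof applies the Hoeffding--Azuma inequality to the upper tail of an increasing process, whereas for submartingales only the lower tail is controlled. It also passes from boundedness on each finite horizon to boundedness for all time. Two questions therefore remain. What form of stability does SGD possess when its weights may diverge? What has to be added to obtain bounded weights? We answer both for networks of any depth and width.

\subsection{Our Contributions and Relevance to Literature}

Let $L$ be the number of affine layers, $a_n$ the step sizes, $t_n=1+\sum_{m<n}a_m$, and $F$ the risk.

\textbf{Stability of unmodified SGD:} Suppose that the activations have bounded first and second derivatives. \emph{If $\sup_n a_nt_{n+1}^{2L-1}$ is small, then with high probability}
\begin{equation}\label{eq:S}
F(\theta_n)\text{ converges},\qquad \sum_n a_n\norm{\nabla F(\theta_n)}^2<\infty,\qquad \norm{\theta_n}=o(\sqrt{t_n}).
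\end{equation}
This is Theorem~\ref{thm:main}(i). It uses no clipping, projection, regularization or overparametrization. Part (ii) gives probability one and all moments for faster decaying steps. For the shallow squashing networks of \cite{rbs}, it allows $a_n=c(n+1)^{-\alpha}$ with any $c>0$ and $3/4<\alpha\le1$.

The closest general result that we know is due to Patel, Zhang and Tian \cite{patel}. They state an alternative between stationarity and divergence for locally smooth objectives. To control the risk on diverging runs, they assume that the local smoothness constant times the noise is $O(1+F+\norm{\nabla F}^2)$. Networks can violate this already for $L=2$, as in Section~\ref{sec:sharp}. Our proof shares its use of a stopping time with the analysis under generalized smoothness in \cite{li}, and closes the estimate with Hardy's inequality.

\textbf{The exact threshold:} For $a_n=c(n+1)^{-\alpha}$ our condition reads $\alpha\ge1-1/(2L)$. \emph{For every $L$ and every $\alpha\in(1/2,1-1/(2L))$ we construct a squashing network on which the series in \eqref{eq:S} diverges, with probability tending to one as $c\to0$} (Theorem~\ref{thm:sharp}). The same construction shows that no smaller power of $t_n$ can replace $\sqrt{t_n}$.

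\textbf{Convergence without boundedness:} Kranz, Gallon, Dereich and Jentzen \cite{sad} proved that gradient flow on a smooth definable network either converges, or diverges while the risk tends to an asymptotic critical value. They also note the bound $O(\sqrt t)$ for the flow. They leave the analogue for SGD open, because the Hessian is not controlled along diverging runs. \emph{Theorem~\ref{thm:conv} proves this analogue for analytic activations}, including sigmoid, tanh, softplus and GELU.

\textbf{Bounded weights:} \emph{With any positive weight decay, the conclusion of \cite[Theorem~1]{rbs} holds at every depth, with a deterministic bound that is uniform in time for all layers} (Theorem~\ref{thm:decay}). Earlier bounds require a regularizer that outgrows the gradients \cite[Section~6.1]{davis}, or two layers and sufficiently strong regularization \cite{guillin}. The recent result \cite{linear} treats linear networks with the penalty $\norm\theta^{2\beta}$, $\beta\ge L$. For general coercive objectives and sampling with replacement, \cite{xiao} gives stability with high probability. Our bound needs only the quadratic penalty and holds on every sample path. We take from \cite{rbs} the idea of an induction from the output layer towards the input. To reach unbounded activations, we combine it with the layerwise Euler identity behind \cite{du} and the near-homogeneity condition of \cite{cai}.

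\section{Definitions and notations}\label{sec:def}

Norms of vectors and matrices are Euclidean. Superscripts on weights denote layers, and subscripts denote time. We write $\E_n$ for the conditional expectation given the history before the $n$th sample is drawn. The relation $x_n\asymp y_n$ means that $x_n/y_n$ lies between two positive constants. The letter $C$ denotes a deterministic constant that may change from line to line. Unless stated otherwise, it depends only on the architecture, the activations and the bounds in Assumption~\ref{a:data}.

Step sizes are positive and deterministic. \textbf{Hardy's inequality} states that $\int_0^\infty(t^{-1}\int_0^tu)^2dt\le4\int_0^\infty u^2$. Apply it to the function equal to $u_n\ge0$ on $[t_n,t_{n+1})$ for $n<N$, and to zero elsewhere. This gives the first of the bounds
\begin{equation}\label{eq:hardy}
\sum_{n<N}\frac{a_n}{t_{n+1}^2}\Big(\sum_{m<n}a_mu_m\Big)^2\le4\sum_{n<N}a_nu_n^2,\qquad \sum_n\frac{a_n}{t_{n+1}^2}\le\int_1^\infty\frac{dt}{t^2}=1.
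\end{equation}

Let $M_n$ be a square integrable real martingale with $M_0=0$. It converges almost surely on the event that the conditional variances of its increments are summable. \textbf{Doob's inequality} gives $\E\sup_nM_n^2\le4\sum_n\E(M_{n+1}-M_n)^2$. If $|M_{n+1}-M_n|\le c_n$ with $c_n$ deterministic, the \textbf{Hoeffding--Azuma inequality} gives $P(\sup_n|M_n|\ge x)\le2\exp(-x^2/(2\sum c_n^2))$. We apply these facts to vectors one coordinate at a time.

\textbf{Garsia's lemma} \cite{garsia} concerns an adapted sequence $u_n\ge0$. If $\E_n\sum_{m\ge n}u_m\le\E_nY$ for all $n$, then $\E(\sum_nu_n)^k\le k^k\,\E Y^k$ for all $k\ge1$.

The \textbf{\L ojasiewicz inequality} \cite{loj} states that, for $\Phi$ real analytic near $\theta^*$, there are $\beta\in(0,1)$ and $C$ with $|\Phi-\Phi(\theta^*)|^\beta\le C\norm{\nabla\Phi}$ near $\theta^*$. It remains true if $\beta$ is increased. A number $v$ is an \textbf{asymptotic critical value} of $F$ if some sequence satisfies $\norm{\psi_k}\to\infty$, $F(\psi_k)\to v$ and $\norm{\psi_k}\norm{\nabla F(\psi_k)}\to0$.

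\section{Neural network architectures and the loss derivatives}\label{sec:nn}

Let $L\ge2$ and $\theta=(\theta^1,\dots,\theta^L)$, where $\theta^l=(W^l,u^l)$. The output $f=f(x,\theta)$ is computed by
\[
h_0=x,\qquad z_l=W^lh_{l-1}+u^l,\qquad h_l=\sigma(z_l)\quad(l<L),\qquad f=z_L .
\]
The activation acts coordinatewise and may differ between neurons. The biases $u^l$ may be omitted. We use three classes of activations.
\begin{itemize}
\item[(S)] \emph{Squashing}: $\sigma$ and $\sigma'$ are bounded.
\item[(H)] \emph{Nearly homogeneous}: $\sigma'$ and $\sigma(z)-z\sigma'(z)$ are bounded.
\item[(R)] \emph{Regular}: $\sigma\in C^2$, and $\sigma'$ and $\sigma''$ are bounded.
\end{itemize}
In (S) and (H), $\sigma'$ may be any function that backpropagation uses as a derivative. ReLU satisfies (H), and the truncated GELU of \cite{rbs} satisfies (S) and (H). GELU, SiLU and softplus satisfy (H) and (R). Sigmoid and tanh satisfy all three. The hypothesis of \cite{rbs} is (S) together with (R).

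\begin{A}\label{a:data}
Inputs, labels and rewards lie in fixed compact sets, and $\norm{\theta_0}\le\lambda_0$ for a constant $\lambda_0$.
\end{A}

This assumption is in force throughout.

\subsection{Regression, classification and Deep Q-Learning}

For regression, $\ell(f,y)=\norm{f-y}^2$. For classification, $\ell(f,y)=\log\sum_ie^{f_i}-f_y$. For Deep Q-Learning, $\ell=(f_j-q)^2$, where $j$ is the action taken. The target $q$ is the reward plus $\gamma\max_if_i(x',\theta)$, with $x'$ the next state and $\gamma\in[0,1]$. As in \cite{rbs}, $q$ is not differentiated and there is no target network. We call this target \emph{raw}. Unless raw targets are mentioned, $q$ is \emph{truncated} to a fixed bounded interval, as in \cite{chen}. For $\gamma<1$, the interval can be chosen to contain all optimal Q-values.

Each loss is nonnegative and convex in $f$, has a $2$-Lipschitz gradient $r=\nabla_f\ell$, and is bounded at $f=0$. Hence
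\begin{equation}\label{eq:loss}
\norm r^2\le4\ell,\qquad \norm r\le C(1+\norm f),\qquad \ip rf\ge\ell(f,y)-\ell(0,y)\ge\tfrac14\norm r^2-C.
\end{equation}

\subsection{Bounds on the derivatives}

Let $g^l$ be the backpropagated gradient of the sample loss with respect to $\theta^l$. Put $P_l=\prod_{j>l}(1+\norm{\theta^j})$ for $0\le l\le L$. The next lemma bounds the outward force on a layer in terms of the later layers only.

\begin{lem}\label{lem:grad}
There is a constant $K\ge1$ such that, for $1\le l\le L$:

(i) under (H), $\norm{g^l}\le K\norm rP_0$ and $\ip{\theta^l}{g^l}\ge\frac18\norm r^2-KP_l^2$;

(ii) under (S), $\norm{g^l}\le K\norm rP_l$, $\norm r\le K(1+\norm{\theta^L})$ and $\ip{\theta^L}{g^L}\ge\frac14\norm r^2-K$. The first two bounds also hold for raw targets.
\end{lem}

\begin{proof}
Backpropagation computes $\delta_L=r$, $\delta_l=\sigma'(z_l)\odot(W^{l+1})^\top\delta_{l+1}$ and $g^l=(\delta_lh_{l-1}^\top,\delta_l)$. Thus $\norm{\delta_l}\le C\norm rP_l$ and $\ip{\theta^l}{g^l}=\ip{\delta_l}{z_l}$. Under (S) every $h_l$ is bounded, so outputs and raw targets are $O(1+\norm{\theta^L})$. Together with \eqref{eq:loss}, this gives (ii).

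Under (H), $\sigma$ grows at most linearly. So $\norm{h_{l-1}}\le C\prod_{j<l}(1+\norm{\theta^j})$, which bounds $g^l$. Moreover,
\[
\ip{\delta_l}{z_l}-\ip{\delta_{l+1}}{z_{l+1}}=\big\langle\delta_{l+1},\,W^{l+1}\big(\sigma'(z_l)\odot z_l-\sigma(z_l)\big)-u^{l+1}\big\rangle ,
\]
and the right side is at most $C\norm rP_l$ in absolute value. Summing from $l$ to $L-1$ gives $\ip{\theta^l}{g^l}\ge\ip rf-C\norm rP_l$. Now use \eqref{eq:loss} and $C\norm rP_l\le\frac18\norm r^2+2C^2P_l^2$.
\end{proof}

\begin{lem}\label{lem:hess}
Assume (R), let $R=1+\norm\theta$, and let $D$ denote differentiation in $\theta$. Then
\[
\norm f\le CR^L,\qquad\norm{Df}\le CR^{L-1},\qquad\norm{D^2f}\le CR^{2L-3},\qquad\norm{D^2\ell}\le CR^{3L}.
\]
If (S) also holds, then $\norm{Df}\le CP_1$ and $\norm{D^2\ell}\le CP_1^2$.
\end{lem}

\begin{proof}
Let dots denote derivatives along a line of unit speed in weight space. Then $\ddot z_1=0$, and
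\begin{align*}
\dot z_l&=\dot W^lh_{l-1}+\dot u^l+W^l\dot h_{l-1},&\dot h_l&=\sigma'(z_l)\odot\dot z_l,\\
\ddot z_l&=2\dot W^l\dot h_{l-1}+W^l\ddot h_{l-1},&\ddot h_l&=\sigma''(z_l)\odot\dot z_l\odot\dot z_l+\sigma'(z_l)\odot\ddot z_l.
\end{align*}
Induction gives $z_l=O(R^l)$, $\dot z_l=O(R^{l-1})$, $\ddot z_l=O(R^{2l-3})$ and $\ddot h_l=O(R^{2l-2})$. Under (S), put $\Pi_l=\prod_{j=2}^l(1+\norm{\theta^j})$. The same induction gives $\dot z_l=O(\Pi_l)$, $\ddot h_l=O(\Pi_l^2)$ and $\ddot z_L=O((1+\norm{\theta^L})\Pi_{L-1}^2)$. In both cases we finish with $|\ddot\ell|\le2\norm{\dot f}^2+\norm r\norm{\ddot f}$ and the bounds on $r$.
\end{proof}

\section{Algorithm, stability and moment bounds}\label{sec:algo}

Let $g_n$ and $r_n$ be the values of $g$ and $r$ at $\theta_n$ and the $n$th sample. We study the iteration
\begin{equation}\label{eq:alg}
\theta^l_{n+1}=(1-\kappa a_n)\theta^l_n-a_n\omega^l_ng^l_n,\qquad 1\le l\le L,
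\end{equation}
with weight decay $\kappa\ge0$ and arbitrary clipping factors $\omega_n^l\in[0,1]$. \emph{Plain SGD} is the case $\kappa=0$, $\omega\equiv1$. The classification algorithm of \cite{rbs} is plain SGD with $L=2$. Its other two algorithms use \emph{output clipping}, that is, $\omega^L_n=\min\{1,\lambda/\norm{g_n^L}\}$ for a constant $\lambda$.

\subsection{The behavior of the layers}

\begin{lem}\label{lem:step}
Assume (H), $\kappa a_n\le1/2$ and $8K^2a_nP_0(\theta_n)^2\le1$. Then, for every $l$,
\begin{equation}\label{eq:step}
\norm{\theta^l_{n+1}}^2\le(1-\kappa a_n)\norm{\theta_n^l}^2+2Ka_nP_l(\theta_n)^2 .
\end{equation}
Under (S), \eqref{eq:step} holds for $l=L$ whenever $\kappa a_n\le1/2$ and $8K^2a_n\le1$.
\end{lem}

\begin{proof}
Expand the square of \eqref{eq:alg}. By Lemma~\ref{lem:grad}, the cross term is at most $-a_n\omega_n^l\norm{r_n}^2/8+2Ka_nP_l^2$. The term $\norm{a_n\omega^l_ng^l_n}^2$ is at most $a_n\omega_n^l\norm{r_n}^2/8$.
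\end{proof}

\begin{thm}\label{thm:decay}
Let $\kappa>0$, and consider any of the three learning problems. In each of the following cases there is a deterministic $B_0<\infty$ such that $\sup_n\norm{\theta_n}\le B_0$ for every sequence of samples.
\begin{itemize}
\item[(i)] (H) holds and $\sup_na_n\le a_*$, where $a_*>0$ depends only on $\kappa$, $K$, $L$ and $\lambda_0$.
\item[(ii)] (S) holds and $a_n\to0$. Raw targets are allowed here if output clipping is used.
\end{itemize}
In particular, $\E\sup_n\norm{\theta_n}^k\le B_0^k$ for all $k\ge1$. The same holds when \eqref{eq:alg} is averaged over a mini-batch.
\end{thm}

\begin{proof}
(i) For $l=L,\dots,1$ define $R_l^2=\max\{\lambda_0^2,\,(2K/\kappa)\prod_{j>l}(1+R_j)^2\}$. Let $1/a_*=\max\{2\kappa,\,8K^2\prod_j(1+R_j)^2\}$. If $\norm{\theta^l_n}\le R_l$ for all $l$, then Lemma~\ref{lem:step} applies. It gives $\norm{\theta^l_{n+1}}^2\le(1-\kappa a_n)R_l^2+\kappa a_nR_l^2=R_l^2$.

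(ii) Choose $n_0$ such that $\kappa a_n\le1/2$ and $8K^2a_n\le1$ for $n\ge n_0$. Lemma~\ref{lem:grad}(ii) bounds $\theta_0,\dots,\theta_{n_0}$ deterministically. For $n\ge n_0$, \eqref{eq:step} gives $\norm{\theta_n^L}^2\le\max\{\norm{\theta^L_{n_0}}^2,2K/\kappa\}$.

Next, if $\norm{\omega^l_ng_n^l}\le G$ for all $n\ge n_0$, then \eqref{eq:alg} gives $\norm{\theta^l_n}\le\max\{\norm{\theta^l_{n_0}},G/\kappa\}$. Taking $G=\lambda$ bounds a clipped output layer, also for raw targets. Once the layers after $l$ are bounded, Lemma~\ref{lem:grad}(ii) supplies such a $G$ for layer $l$. Downward induction completes the proof.

All the one-step bounds pass to averages, since the norm and its square are convex.
\end{proof}

We now turn to supervised learning without clipping. The following assumption holds for the rest of the paper.

\begin{A}\label{a:iid}
The problem is regression or classification, (R) holds, $\omega\equiv1$ and $\sum a_n=\infty$. Each step uses one sample, drawn from a fixed law $\mu$ independently of the past.
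\end{A}

The risk is $F(\theta)=\int\ell(f(x,\theta),y)\,d\mu$. By \emph{power steps} we mean $a_n=c(n+1)^{-\alpha}$ with $c>0$ and $1/2<\alpha\le1$. Without weight decay, the induction over layers still gives polynomial bounds.

\begin{lem}\label{lem:poly}
Consider plain SGD with power steps. Assume either (S), and put $p=3\cdot2^{L-3}-1$, or (H), and put $p=L\,2^{L-1}$. Let $\alpha>1-1/(4p+2)$. In case (H), let $c$ be sufficiently small. Then, on the segment $[\theta_n,\theta_{n+1}]$ and for every data point,
\[
\norm r+\norm{Df}\le Ct_{n+1}^p,\qquad\norm{D^2\ell}\le Ct_{n+1}^{2p}.
\]
Here $C$ may depend on $c$ and $\alpha$.
\end{lem}

\begin{proof}
We bound each layer at the iterates. By convexity these bounds extend to the segments, and \eqref{eq:loss} and Lemmas~\ref{lem:grad} and~\ref{lem:hess} then give the claim.

Assume (S). Once $4K^2a_n\le1$, Lemma~\ref{lem:grad}(ii) gives $\norm{\theta^L_{n+1}}^2\le\norm{\theta^L_n}^2-a_n\norm{r_n}^2/4+2Ka_n$. Hence
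\[
\norm{\theta_n^L}^2+\sum_{m<n}a_m\norm{r_m}^2\le Ct_n,
\]
and $\sum_{m<n}a_m\norm{r_m}\le Ct_n$ by the Cauchy--Schwarz inequality. So $P_l(\theta_n)\le Ct_n^{p_l}$ for all $n$ implies $1+\norm{\theta^l_n}\le Ct_n^{p_l+1}$. We may therefore take $p_{L-1}=1/2$ and $p_{l-1}=2p_l+1$, which yields $p_1=p$.

Assume (H). For $l=L,\dots,1$ put $C_l=2(1+\lambda_0^2+2K\prod_{j>l}C_j)$. We claim that $(1+\norm{\theta_n^l})^2\le C_lt_n^{2^{L-l}}$. Suppose this holds up to time $n$. Then $P_l(\theta_m)^2\le t_m^{2^{L-l}-1}\prod_{j>l}C_j$ for $m\le n$. Since $2^L(1-\alpha)<1$, we have $\sup_ma_mt_m^{2^L-1}\to0$ as $c\to0$. So for small $c$, chosen independently of $n$, Lemma~\ref{lem:step} applies at all $m\le n$. Summing \eqref{eq:step} proves the claim at time $n+1$. It follows that $(1+\norm{\theta_n})^{2L}\le Ct_n^p$.
\end{proof}

\subsection{The behavior of the risk}

For plain SGD, write $F_n=F(\theta_n)$ and
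\[
\xi_n=g_n-\nabla F(\theta_n),\qquad M_n=\sum_{m<n}a_m\xi_m,\qquad\cE=\sum_na_n\norm{\nabla F(\theta_n)}^2 .
\]
Let $\cS$ be the event that \eqref{eq:S} holds. For $n\ge N$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\norm{\theta_n}\le\norm{\theta_N}+2\sup_m\norm{M_m}+\Big(t_n\sum_{m\ge N}a_m\norm{\nabla F(\theta_m)}^2\Big)^{1/2}.
\end{equation}
Hence $\cS$ occurs whenever $F_n$ converges, $\cE<\infty$ and $M_n$ is bounded.

\begin{lem}\label{lem:hp}
For all $\varepsilon,\delta\in(0,1)$ there is $\eta>0$ with the following property. If $a_nt_{n+1}^{2L-1}\le\eta$ for all $n$, then plain SGD satisfies $P(\cS\cap\{\sup_nF_n\le F_0+\varepsilon\})\ge1-\delta$.
\end{lem}

\begin{proof}
Let $\rho_n=1+\norm{\theta_n}^2$. For $\Lambda\ge1$ define
\[
\tau=\inf\{n:\ F_n>F_0+\varepsilon\ \text{ or }\ \rho_n>\Lambda t_n\},
\]
and suppose that $\eta':=\eta\Lambda^{2L-3}\le1$. The constants $C$ below do not depend on $\Lambda$, $\eta$, $\varepsilon$ or the step sizes.

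\emph{One step.} Let $n<\tau$ and $d=-a_ng_n$. Then $F_n\le C$ and $a_n\rho_n^{L-1}\le1$. By \eqref{eq:loss} and Lemma~\ref{lem:hess},
\begin{equation}\label{eq:noise}
\norm d\le Ca_n\rho_n^{L-1/2}\le C\rho_n^{1/2},\qquad\norm{\nabla F(\theta_n)}^2\le\E_n\norm{g_n}^2\le C\rho_n^{L-1}.
\end{equation}
For any input $x$, put $\Delta=f(x,\theta_n+d)-f(x,\theta_n)$. Lemma~\ref{lem:hess} bounds both $\norm\Delta^2$ and $\norm{\Delta-Df\,d}$ by $C\rho_n^{L-1}\norm d^2$. Integrate the inequality $\ell(f+\Delta,y)\le\ell(f,y)+\ip r\Delta+\norm\Delta^2$ against $\mu$, and use $\int\norm r\,d\mu\le2\sqrt{F_n}\le C$. This gives
\begin{equation}\label{eq:descent}
F_{n+1}\le F_n-a_n\norm{\nabla F(\theta_n)}^2-a_n\ip{\nabla F(\theta_n)}{\xi_n}+J_n,
\end{equation}
where $J_n=Ca_n^2\rho_n^{L-1}\norm{g_n}^2$. Put $q_n=\mathbf 1_{n<\tau}\,a_n^2\rho_n^{2L-2}$. On $\{n<\tau\}$, \eqref{eq:noise} implies
\begin{equation}\label{eq:q}
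\E_nJ_n+\E_n\norm{a_n\xi_n}^2+\E_n\big(a_n\ip{\nabla F(\theta_n)}{\xi_n}\big)^2\le Cq_n .
\end{equation}

\emph{Closing the estimate.} Let $Q_N=\sum_{n<N}\E q_n$, which is finite, and let $\cE_N=\sum_{n<N\wedge\tau}a_n\norm{\nabla F(\theta_n)}^2$. Since $F\ge0$, \eqref{eq:descent} and \eqref{eq:q} give
\begin{equation}\label{eq:EQ}
\E\cE_N\le C(1+Q_N),\qquad\E\max_{n\le N}\norm{M_{n\wedge\tau}}^2\le CQ_N .
\end{equation}
For $n\le\tau$ we have
\begin{equation}\label{eq:rho}
\rho_n\le C+3\Big(\sum_{m<n\wedge\tau}a_m\norm{\nabla F(\theta_m)}\Big)^2+3\norm{M_{n\wedge\tau}}^2 .
\end{equation}
The step-size condition and the definition of $\tau$ give $q_n\le\eta'\,\mathbf 1_{n<\tau}\,a_n\rho_n/t_{n+1}^2$. Insert \eqref{eq:rho}, and apply \eqref{eq:hardy} and then \eqref{eq:EQ}. The result is
\[
Q_N\le C\eta'(1+Q_N).
\]
For small $\eta'$ it follows that $Q_\infty\le C\eta'\le1$.

\emph{The probability of stopping.} By \eqref{eq:EQ}, \eqref{eq:rho} and the Cauchy--Schwarz inequality, $\E\sup_{n\le\tau}\rho_n/t_n\le C$. So the second condition in $\tau$ stops the process with probability at most $C/\Lambda$. If the first condition stops it, then by \eqref{eq:descent} one of
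\[
\sum_{n<\tau}J_n,\qquad\sup_N\Big|\sum_{n<N\wedge\tau}a_n\ip{\nabla F(\theta_n)}{\xi_n}\Big|
\]
exceeds $\varepsilon/2$. By \eqref{eq:q} and the inequalities of Markov and Doob, this has probability at most $C\eta'/\varepsilon^2$. Choosing first $\Lambda$ and then $\eta$, we obtain $P(\tau<\infty)\le\delta$.

Almost surely on $\{\tau=\infty\}$, the sums $\cE$ and $\sum J_n$ are finite and both martingales converge. By \eqref{eq:descent}, $F_n$ is then the sum of a convergent sequence and a nonincreasing one. Since $F_n\ge0$, it converges.
\end{proof}

\begin{lem}\label{lem:as}
Under the hypotheses of Lemma~\ref{lem:poly}, $F_n$ converges almost surely. Moreover, $\sup_nF_n$, $\cE$ and $\sup_n\norm{M_n}$ have finite moments of all orders.
\end{lem}

\begin{proof}
Constants may depend on $c$ and $\alpha$. Let $b_n=a_nt_{n+1}^{2p}$. Since $(4p+2)(1-\alpha)<1$, we have $\sum b_n^2<\infty$ and $b_n\norm{r_n}\le Cb_nt_{n+1}^p\le C$. Lemma~\ref{lem:poly} gives $\norm{g_n}\le Ct_{n+1}^p\norm{r_n}$ and $\norm{\nabla F(\theta_n)}\le Ct_{n+1}^p\sqrt{F_n}$.

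Put $X_n=1+F_n$ and $\Delta_n=X_{n+1}-X_n$. By Taylor's formula,
\[
\Delta_n=-a_n\ip{\nabla F(\theta_n)}{g_n}+O(b_n^2\norm{r_n}^2),\qquad|\Delta_n|\le Cb_n\norm{r_n}\sqrt{X_n}\le CX_n .
\]
As $\E_n\norm{r_n}^2\le4X_n$, we get
\begin{equation}\label{eq:X}
\E_n\Delta_n\le-a_n\norm{\nabla F(\theta_n)}^2+Cb_n^2X_n,\qquad\E_n\Delta_n^2\le Cb_n^2X_n^2 .
\end{equation}
The binomial formula now gives $\E_nX_{n+1}^k\le(1+C_kb_n^2)X_n^k$ for every integer $k\ge1$. So $X_n^k/\prod_{m<n}(1+C_kb_m^2)$ is a nonnegative supermartingale. Therefore $X_n$ converges, and $X^*=\sup_nX_n$ satisfies $P(X^*>x)=O(x^{-k})$ for every $k$.

Summing \eqref{eq:X} gives $\E_n\sum_{m\ge n}a_m\norm{\nabla F(\theta_m)}^2\le C\,\E_nX^*$, so Garsia's lemma bounds the moments of $\cE$. Finally, $\norm{a_n\xi_n}\le Cb_n$, so the Hoeffding--Azuma inequality applies to $M_n$.
\end{proof}

\begin{thm}\label{thm:main}
Consider plain SGD under Assumptions~\ref{a:data} and~\ref{a:iid}.
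\begin{itemize}
\item[(i)] Let $\varepsilon,\delta\in(0,1)$, and let $\sup_na_nt_{n+1}^{2L-1}$ be sufficiently small. Then, with probability at least $1-\delta$, \eqref{eq:S} holds and $\sup_nF_n\le F_0+\varepsilon$. This applies to power steps with
\[
1-\frac1{2L}\le\alpha\le1
\]
and $c$ sufficiently small.
\item[(ii)] Use power steps. Assume either (S) and $\alpha>1-1/(3\cdot2^{L-1}-2)$, with any $c>0$, or (H) and $\alpha>1-1/(L\,2^{L+1}+2)$, with $c$ sufficiently small. Then \eqref{eq:S} holds almost surely, and for every $k\ge1$,
\[
\E\Big[\sup_nF_n^k+\cE^k+\sup_n\big(\norm{\theta_n}/\sqrt{t_n}\big)^k\Big]<\infty .
\]
\end{itemize}
\end{thm}

\begin{proof}
Part (i) is Lemma~\ref{lem:hp}. For power steps with $c\le1$, we have $t_{n+1}=O((n+1)^{1-\alpha})$ if $\alpha<1$, and $t_{n+1}=O(\log(n+2))$ if $\alpha=1$. So $\sup_na_nt_{n+1}^{2L-1}=O(c)$ when $2L(1-\alpha)\le1$. Part (ii) follows from Lemma~\ref{lem:as} and \eqref{eq:cs}.
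\end{proof}

On $\cS$ we also have $\min_{m<n}\norm{\nabla F(\theta_m)}^2=o(1/t_n)$. Indeed, for each $N<n$ this minimum is at most the tail of $\cE$ from $N$, divided by $t_n-t_N$. At the threshold exponent the rate is $o(n^{-1/(2L)})$.

\section{Convergence Analysis}\label{sec:conv}

In this section the activations are real analytic, $\kappa\ge0$, and $\Phi(\theta)=F(\theta)+\kappa\norm\theta^2/2$. Since the data lie in a compact set, $\Phi$ is real analytic \cite{dk}. Dereich and Kassing \cite{dk}, improving on Tadi\'c \cite{tadic}, proved that bounded runs converge when $\alpha>2/3$. We need a version in which only a subsequence is known to be bounded. We prove it by the same \L ojasiewicz method.

\begin{lem}\label{lem:trap}
Use power steps with $\alpha>2/3$. Almost surely on the event that $\Phi(\theta_n)$ converges and $\liminf\norm{\theta_n}<\infty$, the sequence $\theta_n$ converges to a critical point of $\Phi$.
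\end{lem}

\begin{proof}
\emph{Filtering the noise.} Let $\varrho=1+1/c$, and choose $n_0$ with $\varrho a_{n_0}\le1$. For each integer $J$ define
\[
e_{n_0}=0,\qquad e_{n+1}=(1-\varrho a_n)e_n-a_n\xi_n\mathbf 1_{\norm{\theta_n}\le J}.
\]
Then $e_n$ is a linear combination of bounded martingale differences with deterministic coefficients. The sum $v_n$ of the squared coefficients satisfies $v_{n+1}=(1-\varrho a_n)^2v_n+a_n^2$. Since $a_n(1-a_n/c)\le a_{n+1}$, induction gives $v_n\le a_n$. By the Hoeffding--Azuma inequality and the Borel--Cantelli lemma, almost surely $\norm{e_n}^2=O(a_n\log n)$ for every $J$.

Fix such an outcome in the given event, a cluster point $\theta^*$, and $J>\norm{\theta^*}+1$. Constants may now depend on these choices. Note that $\Phi(\theta_n)\to\Phi(\theta^*)$. Choose $\chi\in(1-\alpha,\alpha/2)$, and put $\epsilon_n=n^{-\chi}$ and $U_n=\sum_{m\ge n}a_m\epsilon_m^2$. Then $\norm{e_n}=o(\epsilon_n)$. Since $\alpha+2\chi-1>\chi$, we have $U_n^\beta=O(\epsilon_n)$ for $\beta<1$ close to $1$. Choose such a $\beta$, and $d\in(0,1/3)$, so that the \L ojasiewicz inequality holds within distance $3d$ of $\theta^*$. Define
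\[
\psi_n=\theta_n-e_n,\qquad G_n=\norm{\nabla\Phi(\psi_n)}+\epsilon_n,\qquad E_n=\Phi(\psi_n)-\Phi(\theta^*)+U_n .
\]

\emph{The length of the path.} Let $n$ be large and $\norm{\theta_n-\theta^*}\le2d$. Then $\psi_n$, $\psi_{n+1}$ and $\theta_{n+1}$ lie within $3d$ of $\theta^*$, and
\[
\psi_{n+1}-\psi_n=-a_n\nabla\Phi(\theta_n)+\varrho a_ne_n=-a_n\big(\nabla\Phi(\psi_n)+o(\epsilon_n)\big).
\]
Taylor's formula gives $E_n-E_{n+1}\ge\frac12a_n(\norm{\nabla\Phi(\psi_n)}^2+\epsilon_n^2)\ge a_nG_n^2/4$. The \L ojasiewicz inequality and the local Lipschitz continuity of $\nabla\Phi$ give $\max\{|E_n|,|E_{n+1}|\}^\beta\le CG_n$. Let $\varphi(x)=\operatorname{sign}(x)|x|^{1-\beta}$. Integrating $\varphi'$ over $[E_{n+1},E_n]$, we obtain
\begin{equation}\label{eq:length}
\norm{\psi_{n+1}-\psi_n}\le a_nG_n\le C\big(\varphi(E_n)-\varphi(E_{n+1})\big).
\end{equation}

We have $E_n\to0$ along the indices with $\norm{\theta_n-\theta^*}\le3d$. So \eqref{eq:length} telescopes to show the following: if $\theta_m,\dots,\theta_{k-1}$ lie within $2d$ of $\theta^*$, then $\norm{\theta_k-\theta_m}=o(1)$ as $m\to\infty$, uniformly in $k$. Starting from a large $m$ with $\norm{\theta_m-\theta^*}<d$, the iterates therefore never leave the ball of radius $2d$. As $d$ can be arbitrarily small, $\theta_n\to\theta^*$. Finally, \eqref{eq:length} gives $\sum a_nG_n<\infty$, so $\nabla\Phi(\theta^*)=0$.
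\end{proof}

\begin{thm}\label{thm:conv}
Let Assumptions~\ref{a:data} and~\ref{a:iid} hold, with analytic activations and power steps.
\begin{itemize}
\item[(i)] For plain SGD, one of the following occurs, with probability at least $1-\delta$ in the setting of Theorem~\ref{thm:main}(i) and with probability one in that of Theorem~\ref{thm:main}(ii):
\begin{itemize}
\item[(a)] $\theta_n$ converges to a critical point of $F$;
\item[(b)] $\norm{\theta_n}\to\infty$, $\norm{\theta_n}=o(\sqrt{t_n})$, and $F(\theta_n)$ converges to an asymptotic critical value of $F$.
\end{itemize}
\item[(ii)] If $\kappa>0$, $\alpha>2/3$ and either case of Theorem~\ref{thm:decay} applies, then $\theta_n$ converges almost surely to a critical point of $\Phi$.
\end{itemize}
\end{thm}

\begin{proof}
(i) In both settings $\alpha\ge3/4$. We show that (a) or (b) holds almost surely on $\cS$. By Lemma~\ref{lem:trap}, either (a) holds or $\norm{\theta_n}\to\infty$. Since $\cE<\infty$ and $\sum a_n/t_n\ge\sum\log(t_{n+1}/t_n)=\infty$, we have $\liminf t_n\norm{\nabla F(\theta_n)}^2=0$. Hence $\liminf\norm{\theta_n}\norm{\nabla F(\theta_n)}=0$, which gives (b) in the second case.

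(ii) The iterates lie in a deterministic ball, so $\E_n\Phi(\theta_{n+1})\le\Phi(\theta_n)+C'a_n^2$ for some constant $C'$. Thus $\Phi(\theta_n)+C'\sum_{m\ge n}a_m^2$ is a nonnegative supermartingale. It converges, and Lemma~\ref{lem:trap} applies.
\end{proof}

\section{Counterexamples and Sharpness Results}\label{sec:ex}

\subsection{Output clipping does not bound the weights}

\begin{prop}\label{prop:false}
The boundedness assertion of \cite[Theorem~1]{rbs} fails for each of the three algorithms considered there.
\end{prop}

\begin{proof}
For classification, let all labels belong to one class. At step $n$ the output bias of that class increases by $a_n(1-\pi_n)$, where $\pi_n$ is its predicted probability. If the output layer were bounded, then $1-\pi_n$ would be bounded away from zero, and this bias would tend to infinity. So the output layer is unbounded on every sample path. This is the simplest form of the known divergence on separable data \cite{soudry}.

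For regression, let $f=v\sigma(wx+u)+b$ with $\sigma$ the sigmoid. Let $\mu$ be uniform on the pairs $(-1,0)$, $(0,0)$, $(1,1)$. We claim that no critical point has $F<2/9$. Constant predictors have $F\ge2/9$, so such a point has $vw\ne0$, and the three hidden outputs $\sigma_i$ are distinct. The equations for $b$, $v$ and $u$ make the residual vector orthogonal to $(1)_i$, $(\sigma_i)_i$ and $(\sigma_i-\sigma_i^2)_i$. By the Vandermonde determinant it vanishes. This is impossible, because $f(-1)\ne f(0)$.

Start from $v=1$, $b=0$ and $u=-w/2$, with $w$ so large that $F_0<1/9$. Take $\lambda\ge\max\{3,\norm{\theta_0}\}$ and $a_n=c/(n+1)$ with $c$ small. By Theorem~\ref{thm:main}(i) and the proof of Theorem~\ref{thm:conv}(i), with probability at least $1-\delta$ plain SGD has $\sup_nF_n<2/9$ and $\norm{\theta_n}\to\infty$. On this event every squared residual is below $2/3$, so $\norm{g_n^L}<3$. Clipping is then never active, and the algorithm of \cite{rbs} follows the same diverging path.

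Deep Q-Learning with one action and $\gamma=0$, which \cite{rbs} allows, reduces to this regression problem.
\end{proof}

\subsection{The step-size threshold and the growth rate are optimal}\label{sec:sharp}

We construct a network with four data points. Two of them force the weights to grow. The other two inject noise in a direction whose curvature grows with the weights.

Let $\sigma\in C^\infty$ be constant on $(-\infty,-3]$, equal to $z$ on $[-2,2]$, and equal to $e^{-z}$ on $[3,\infty)$. It satisfies (S), (H) and (R). Take two inputs, one neuron in each layer and no biases. Put $H=L-1$. Given $\zeta\in(0,1/2)$, define $\nu>0$ by $2\zeta(1+\nu H)=1$. Use the squared loss, with $\mu$ uniform on the four pairs
\[
\big((1,0),1\big),\qquad\big((1+\nu,0),0\big),\qquad\big((0,1),1\big),\qquad\big((0,-1),1\big).
\]
Denote the weights of the first layer by $(w,u)$. When the other $H$ weights have a common value $s>0$, put
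\[
A=s^He^{-w},\qquad B=A^{1+\nu}s^{-\nu H},\qquad Z=s^Hu,\qquad V=s^2/2+w .
\]
Let $\cR$ be the set of such weights with $s\ge s_*$, $1/2\le A\le3/2$ and $|Z|\le1$. Here $s_*\ge2$ is a large constant that depends only on $\nu$ and $L$.

On $\cR$ we have $4\le w\le H\log s+\log2$, and all hidden layers after the first work in the linear range of $\sigma$. So the four outputs are $A$, $B$, $Z$ and $-Z$, and
\begin{equation}\label{eq:exF}
4F=2+(A-1)^2+B^2+2Z^2,\qquad\partial_uF=s^HZ .
\end{equation}
A step of size $a$ from $\cR$ changes each of the $H$ upper weights by $-2a(f-y)f/s$. They therefore remain equal, and they move by at most $6a/s$. The first sample changes $w$ by $2aA(A-1)$, and the second changes it by $2a(1+\nu)B^2$. The samples with input $(0,\pm1)$ change $u$ by $-2as^H(Z\mp1)$. There are no other changes.

We start from $Z=0$, $A=1$ and $s=s_0$, where $s_0>s_*$ is so large that
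\begin{equation}\label{eq:V0}
V_0-1>s_*^2/2+H\log s_*+\log2 .
\end{equation}

\begin{lem}\label{lem:ex}
Run plain SGD with power steps, where $4H\zeta(1-\alpha)\le2\alpha-1$. For small $c$, there is an event of probability $1-O(c^2)$ on which $\theta_n\in\cR$ for all $n$ and $s_n\asymp t_n^\zeta$. If $4H\zeta(1-\alpha)=2\alpha-1$, then $\cE=\infty$ almost surely on this event.
\end{lem}

\begin{proof}
In the first three parts, constants may depend on $\alpha$, $\zeta$, $L$ and $s_0$, but not on $c\le1$. Put
\[
I_n=V_n-V_0-\frac\nu2\sum_{m<n}a_mB_m^2,\qquad\tau=\inf\{n:\ \theta_n\notin\cR\ \text{ or }\ |I_n|>1\}.
\]
The event in the statement is $\{\tau=\infty\}$.

\emph{Growth.} Let $U_n=1+\sum_{m<n}a_mB_m^2$. For $n<\tau$ we have $s_n^2\asymp V_n\asymp U_n$, and hence $B_n^2\asymp U_n^{-\nu H}$. So $U_{n+1}^{1+\nu H}-U_n^{1+\nu H}\asymp a_n$. Summing, and using the hypothesis on $\zeta$, we obtain
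\begin{equation}\label{eq:growth}
s_n\asymp t_n^\zeta,\qquad b_n:=a_ns_n^{2H}\le Cc\,(n+1)^{-1/2}\qquad(n<\tau).
\end{equation}
We take $c$ so small that $b_n\le1/4$.

\emph{The noisy direction.} Let $j_n$ be the second coordinate of the $n$th input. It equals $0$ with probability $1/2$, and $\pm1$ with probability $1/4$ each. For $n<\tau$,
\begin{equation}\label{eq:Z}
Z_{n+1}=(s_{n+1}/s_n)^HY_n,\qquad Y_n=(1-2b_nj_n^2)Z_n+2b_nj_n .
\end{equation}
We have $|s_{n+1}/s_n-1|\le6a_n/s_n^2\le6b_n/s_*^4$. So $(s_{n+1}/s_n)^{4H}\le1+b_n/4$ if $s_*$ is large. Direct computation gives
\[
\E_nY_n^2=(1-2b_n+2b_n^2)Z_n^2+2b_n^2,\qquad\E_nY_n^4\le(1-b_n)Z_n^4+12b_n^2Z_n^2+8b_n^4 .
\]
Since $12b_n^2Z_n^2\le b_nZ_n^4/2+72b_n^3$, it follows that
\begin{equation}\label{eq:Zmom}
\E_nZ_{n+1}^2\le(1-b_n)Z_n^2+3b_n^2,\qquad\E_nZ_{n+1}^4\le Z_n^4+Cb_n^3 .
\end{equation}
The second bound and \eqref{eq:growth} give $\E Z_{n\wedge\tau}^4\le Cc^3$. Hence $P(\tau<\infty,\,|Z_\tau|>1)\le Cc^3$.

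Multiply the first bound in \eqref{eq:Zmom} by the decreasing weights $t_n^{-2H\zeta}$ and sum over $n<\tau$. Since $Z_0=0$ and $t_n^{-2H\zeta}b_n\asymp a_n$, we get
\begin{equation}\label{eq:aZ}
\E\sum_{n<\tau}a_nZ_n^2\le C\,\E\sum_{n<\tau}a_nb_n\le Cc^2 .
\end{equation}

\emph{The other exits.} For $n<\tau$, the increments of $V_n$ and $\log A_n$ are $O(a_n)$. The update formulas give
\begin{align*}
\E_n(V_{n+1}-V_n)&=a_n(\nu B_n^2/2-Z_n^2)+O(a_n^2),\\
\E_n\log(A_{n+1}/A_n)&=-\tfrac12a_n\big(A_n(A_n-1)+\iota_n\big)+O(a_n^2),
\end{align*}
where $|\iota_n|\le(1+\nu)B_n^2+12H/s_n^2\le1/8$ if $s_*$ is large. Note that $\sum a_n^2=O(c^2)$. By Doob's inequality and \eqref{eq:aZ}, the following hold outside an event of probability $O(c^2)$. The martingale parts of both stopped processes stay within $1/20$ of zero, and $|I_n|\le1$ for all $n\le\tau$.

The leading drift of $\log A_n$ is negative for $5/4\le A_n\le3/2$ and positive for $1/2\le A_n\le3/4$. After a last visit of $A_n$ to $[3/4,5/4]$, the process $\log A_n$ can therefore move outward by at most $1/10+O(c)<\log(6/5)$. So $A_n\in[1/2,3/2]$ for all $n\le\tau$. Then $V_n\ge V_0-1$ and \eqref{eq:V0} give $s_n>s_*$ for all $n\le\tau$. We conclude that $P(\tau<\infty)=O(c^2)$.

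\emph{The case of equality.} Fix $c$. On $\{\tau=\infty\}$ we now have $b_n\asymp n^{-1/2}$. By \eqref{eq:exF}, $\cE\ge\sum b_nZ_n^2$. Squaring \eqref{eq:Z} gives
\begin{equation}\label{eq:final}
(1+Ca_n)Z_{n+1}^2\ge Y_n^2\ge Z_n^2-4b_nZ_n^2+4b_n^2j_n^2+4b_n(1-2b_n)Z_nj_n .
\end{equation}
The last term, multiplied by $\mathbf 1_{n<\tau}$, is a martingale difference. On $\{\tau=\infty,\ \cE<\infty\}$ its conditional variances are summable, so its series converges almost surely there. On the same event, $\sum a_nZ_{n+1}^2\le2\sum b_{n+1}Z_{n+1}^2<\infty$ and $|Z_n|\le1$. Summing \eqref{eq:final} therefore gives $\sum b_n^2j_n^2<\infty$, that is, $\sum_{n\ge1}j_n^2/n<\infty$. This has probability zero, because the $j_n^2$ are independent Bernoulli variables with mean $1/2$.
\end{proof}

\begin{thm}\label{thm:sharp}
Let $L\ge2$. In each case below there are a network with $L$ layers satisfying (S), (H) and (R), a regression problem with four data points, and an initialization, all independent of $c$. For plain SGD with power steps, the stated event has probability $1-O(c^2)$ as $c\to0$.
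\begin{itemize}
\item[(i)] For $1/2<\alpha<1-1/(2L)$: the event $\sum_na_n\norm{\nabla F(\theta_n)}^2=\infty$.
\item[(ii)] For $1-1/(2L)\le\alpha\le1$ and $0<\zeta<1/2$: the event that $\norm{\theta_n^l}\asymp t_n^\zeta$ for all $2\le l\le L$.
\end{itemize}
\end{thm}

\begin{proof}
The inequality $\alpha<1-1/(2L)$ is equivalent to $2\alpha-1<2H(1-\alpha)$. For (i), apply Lemma~\ref{lem:ex} with $\zeta=(2\alpha-1)/(4H(1-\alpha))$, which lies in $(0,1/2)$. For (ii), the hypothesis of that lemma holds for every $\zeta<1/2$.
\end{proof}

\section{Conclusions}

Squashing activations and output clipping do not keep the weights of a network bounded. Any positive weight decay does, at every depth and on every sample path. Without decay, SGD is stable in the sense of \eqref{eq:S}. For small power steps, this is guaranteed with high probability on all regular networks with $L$ layers exactly when $\alpha\ge1-1/(2L)$. For analytic activations it yields the alternative between convergence and escape to an asymptotic critical value.

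Some questions remain open. For shallow squashing networks, our almost sure range $\alpha>3/4$ is optimal up to its endpoint. For deeper networks we do not know whether probability one can be reached at the exact threshold. The example of Section~\ref{sec:sharp} uses a specially chosen activation and no biases, so a particular architecture may tolerate larger steps. Finally, for Deep Q-Learning and for clipped updates we have proved boundedness under weight decay, but not convergence.

\end{document}
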